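# On the price of misleading edges for the adaptive generalized fused lasso

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive generalized fused lasso divides the penalty on each edge of a prior graph by the distance between two maximum likelihood estimates. For a fixed number of features, this makes misleading edges asymptotically harmless. We ask how many observations a good but imperfect graph saves when the number of features grows. For linear and logistic models with Gaussian features, a common non-null coefficient and a random prior graph of suitability θ, we obtain the sample size threshold for exact selection, constant included. With the usual adaptive weights, the saving stops at one half. For every θ < 1, the method needs at least half as many observations as thresholding the maximum likelihood estimate without any graph, and exactly half once θ passes a moderate level. The cause is a near tie between initial estimates across a single misleading edge, and the resulting lower bound extends to arbitrary graphs. With constant or bounded weights, the threshold tends to zero as θ tends to one.

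**Keywords** Fused lasso · Adaptive weights · Generalized linear models · Graph misspecification · Sharp threshold

## 1 Introduction

A network of features is often the only prior knowledge available about a regression. The fused lasso (Tibshirani et al. 2005), in its version for general graphs (Höfling et al. 2010), uses it by penalizing differences between connected coefficients. An edge is *suitable* if it joins equal coefficients and *misleading* otherwise. A standard protection against misleading edges is to use adaptive weights, equal to the inverse differences of initial estimates (Zou 2006; Bondell and Reich 2009).

Viallon et al. (2014) proved that this protection is asymptotically complete in generalized linear models with a fixed number $p$ of features. They also simulated graphs in which equal coefficients are connected with probability $\theta$ and unequal ones with probability $1-\theta$. Performance then depended strongly on $\theta$. The clique (She 2010), although optimal in their theory, did not select variables significantly better than the lasso. Fixed $p$ asymptotics cannot explain this, because they do not say how many observations a graph is worth.

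The available theory in growing dimension does not say it either. Rinaldo (2009), Qian and Jia (2012) and Sharpnack et al. (2012) studied recovery by unweighted fusion in sequence models. Lee et al. (2013) gave irrepresentability conditions for a general class of fixed penalties. Sharp thresholds under Gaussian designs are known for the lasso (Wainwright 2009) and for block penalties, for which Negahban and Wainwright (2011) found how accurate a structural assumption must be in order to help. Nandy and Sen (2023) treated regression with a random feature network, but for Bayes estimators. We know of no sharp threshold for a fused penalty whose weights are computed from the sample being fitted.

In this work we derive such a threshold. It shows that adaptive weights, although introduced for robustness, limit what a good graph can contribute. In a typical configuration, a graph with 1% misleading edges is worth no more than one with 20%. Section 2 describes the setting. Section 3 gives a lower bound for arbitrary graphs and the exact threshold for random ones, and Sect. 4 uses them to compare penalties. All proofs are in the Appendix.

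## 2 The weighted generalized fused lasso in growing dimension

### 2.1 Models and penalty

We observe $n$ independent pairs $(\mathbf x_i,Y_i)$ with $\mathbf x_i\sim\mathcal N(0,I_p)$. The response follows either the linear model with standard Gaussian noise, for which $b(x)=x^2/2$, or the logistic model, for which $b(x)=\log(1+e^x)$. There is no intercept. The loss is
$$J(\beta)=\sum_{i=1}^n\{b(\mathbf x_i^T\beta)-Y_i\mathbf x_i^T\beta\},$$
and $\widetilde\beta$ is its minimizer. For $Z\sim\mathcal N(0,1)$, put $h(r)=\mathbb E\,b''(rZ)$. We let $p\to\infty$ under the following conditions, where $\pi\in(0,1)$, $\kappa>0$ and $c>0$ are fixed and $h_*=h(\kappa)$.

- **A1** The true vector is $\beta^*=\mu\mathbf 1_A$, with $|A|=p_0=\lfloor\pi p\rfloor$ and $\mu=\kappa/\sqrt{p_0}$.
- **A2** The sample size satisfies $n\sim c\cdot 2\log p/(h_*\mu^2)$.

Thus $n$ is of order $p\log p$, and $c$ is the sample size in normalized units. We call $A$ and its complement $\bar A$ the two *groups*. Set $v=\widetilde\beta/\mu$. The largest error of $v$ in each group tends to $u=c^{-1/2}$ (Lemmas 2 and 4). Hence thresholding $\widetilde\beta$ at the best level recovers $A$ if $c>4$ and fails if $c<4$. This graph-free value is our benchmark.

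Given a graph $G$ with edge set $E$ and a degree scale $d\ge1$, the estimator $\widehat\beta$ minimizes $J+nh_*\mu P$, where
$$P(\beta)=\lambda_1\sum_jw_j|\beta_j|+\lambda_2\sum_{\{j,\ell\}\in E}w_{j\ell}|\beta_j-\beta_\ell|,\qquad w_j=\varphi(|v_j|),\quad w_{j\ell}=\frac{\varphi(|v_j-v_\ell|)}{d}.$$
We consider two kinds of weights.

- *Adaptive weights* have $\varphi(s)=s^{-\gamma}$ with $0<\gamma\le1$. The usual choice is $\gamma=1$.
- *Bounded weights* have $\varphi$ positive, non-increasing and Lipschitz on $[0,\infty)$, with $\varphi(1)=1$. Examples are the *raw* penalty $\varphi\equiv1$ and the offset weights $(1+\tau)/(s+\tau)$, $\tau>0$, of Candès et al. (2008).

For adaptive and raw penalties, the factors $h_*$, $\mu$ and $d$ only rescale $\lambda=(\lambda_1,\lambda_2)\in[0,\infty)^2$, so these are the penalties of Viallon et al. (2014). We say that $\lambda$ *selects exactly* if $\widehat\beta_j>0$ on $A$ and $\widehat\beta_j=0$ on $\bar A$. We write w.h.p. for "with probability tending to one".

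### 2.2 Random prior graphs

- **A3** Edges are independent of each other and of the sample. They have probability $\theta d/p$ within a group and $(1-\theta)d/p$ between groups. Here $\theta$ is fixed and $d=p^{\alpha+o(1)}$ for some $\alpha\in(0,1]$.

The graphs simulated by Viallon et al. (2014) have $d=p$. The clique has $d=2p$ and $\theta=1/2$. Values $\alpha<1$ give sparse networks.

## 3 Theoretical results

Our first result needs no model for the graph.

**Theorem 1** *Assume **A1–2** and use adaptive weights. Let $G$ be any deterministic graph with degrees at most $d\le 2p$ and with $m$ misleading edges. Set*
$$\chi=\liminf_{p\to\infty}\frac{\log(m/d^{1/\gamma})}{\log p}.$$
*If $c<2\chi$, then w.h.p. no $\lambda\in[0,\infty)^2$ selects exactly.*

The conclusion covers every tuning rule, including one that knows $\beta^*$. For $\gamma=1$, it forces $c\ge2$ as soon as $m\ge p^{1-o(1)}d$. The misleading edges may thus be a vanishing fraction of all edges.

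The mechanism is as follows. Across a misleading edge, $v_j-v_\ell$ has density about $p^{-c/2}$ at zero, so the smallest of the $m$ differences is about $p^{c/2}/m$. When $c<2\chi$, this edge outweighs all suitable edges at its endpoint by a power of $p$. Keeping its two coefficients apart requires so small a $\lambda_2$ that the rest of the graph cannot help.

To state the exact threshold we need some notation. The function $rh(r)=\mathbb E[Zb'(rZ)]$ is strictly increasing. For $t\in[0,1]$, define $r_t\in[0,\kappa]$ and $\psi(t)\ge0$ by
$$r_th(r_t)=(1-t)\kappa h_*,\qquad \psi(t)^2=\mathbb E\{b'(\kappa Z)-b'(r_tZ)\}^2/h_* .$$
The function $\psi$ is continuous and strictly increasing, with $\psi(0)=0$. It measures the noise created by shrinkage, and equals $\kappa t$ in the linear model. Put
$$t=t(\lambda)=\lambda_1+\lambda_2(1-\theta)(1-\pi),$$
$$\mathcal T=\{\lambda\in[0,\infty)^2:\ t\le1,\ \lambda_1\ge\lambda_2(1-\theta)\pi/\varphi(0)\},$$
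with $1/\infty=0$, and let $D_{u,t}(s)=s+\psi(t)\sqrt{u^2-s^2}$. We say that $\lambda\in\mathcal T$ *tolerates* $u>0$ if, for all $s\in(0,u)\setminus\{1\}$,
$$D_{u,t}(s)\le1-t\varphi(|1-s|)+\lambda_2\theta\pi\varphi(s),\tag{1}$$
$$D_{u,t}(s)\le\{\lambda_1+\lambda_2\theta(1-\pi)\}\varphi(s)-\lambda_2(1-\theta)\pi\varphi(|1-s|).\tag{2}$$
These conditions concern a non-null and a null coefficient, respectively, whose initial estimate has moved a distance $s$ towards the other group.

Let $u^*\in(0,\infty)$ be the supremum of the values tolerated by some $\lambda\in\mathcal T$. Set $c_{\rm tie}=2(1+\alpha-\alpha/\gamma)$ for adaptive weights and $c_{\rm tie}=0$ for bounded weights.

**Theorem 2** *Assume **A1–3** with $0<\theta<1$, and let*
$$c^*=\max\{(u^*)^{-2},\,c_{\rm tie}\}.$$

1. *If $c>c^*$, some fixed $\lambda$ selects exactly w.h.p.*
2. *If $c<c^*$, then w.h.p. no $\lambda\in[0,\infty)^2$ selects exactly.*

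*The same holds under the constraint $\lambda_2=0$, with $\mathcal T$ restricted accordingly and $c_{\rm tie}$ omitted.*

For $\gamma=1$, we have $c_{\rm tie}=2$ whatever the density of the graph. A perfect graph behaves very differently.

**Proposition 1** *Assume **A1–3** with $\theta=1$. For either kind of weights and every $c>0$, the choice $\lambda=(1/2,p^6)$ selects exactly w.h.p.*

## 4 Comparison of the penalties

Write $V=1+\psi(1)^2=\mathrm{Var}(Y)/\mathbb E\,\mathrm{Var}(Y\mid\mathbf x)$. Thus $V=1/(1-R^2)$, where $R^2$ is the proportion of variance explained by the features.

### 4.1 Good graphs

**Corollary 1** *For $\gamma=1$, we have $c^*\ge2$ for all $\theta\in(0,1)$, with equality for all $\theta$ close enough to one. If $\pi=1/2$, equality holds whenever*
$$\frac{\theta}{1-\theta}\ge1+\sqrt2+\frac{1+\sqrt V}{4},$$
*and in particular whenever $\theta\ge0.8$ and $R^2\le0.96$.*

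The threshold of the adaptive method is therefore flat on an interval of suitabilities, and drops to zero only at $\theta=1$. Bounding the weights removes this discontinuity.

**Corollary 2** *For bounded weights, $c^*\to0$ as $\theta\to1$. For the raw penalty,*
$$c^*\le V\left\{\frac{1-\theta}{\theta\min(\pi,1-\pi)}\right\}^2,$$
*with equality in the linear model when $\pi=1/2$ and $\theta\ge2/3$.*

### 4.2 Poor graphs and the clique

**Corollary 3** *If $\theta\le1/2$, and in particular for the clique, then $c^*\ge4$ for all weights, and the raw penalty has the same threshold as the lasso. In the linear model, the lasso has threshold $4+\kappa^2$, and the raw penalty has a strictly smaller threshold if and only if*
$$\theta>\frac{2+\kappa^2}{4+(2-\pi)\kappa^2}.$$

The lasso value agrees with the form found by Wainwright (2009). The statement on the clique is a counterpart to the experiments of Viallon et al. (2014). It is also related to a result of Chiquet et al. (2017) for orthogonal designs, where distance-decreasing weights on a clique preserve the order of the initial estimates. Table 1 illustrates the three corollaries.

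**Table 1** Thresholds for $c$ in the linear model with $\kappa=1$ and $\pi=1/2$

| Method | Clique | θ = 0.8 | θ = 0.9 | θ = 0.99 | θ = 1 |
|---|---|---|---|---|---|
| Lasso | 5 | 5 | 5 | 5 | 5 |
| Thresholded $\widetilde\beta$ | 4 | 4 | 4 | 4 | 4 |
| Adaptive fused, γ = 1 | ≥ 4 | 2 | 2 | 2 | 0 |
| Raw fused | 5 | 1/2 | 8/81 | 8/9801 | 0 |

## 5 Discussion

Inverse-difference weights are safe when the initial estimates of unequal coefficients are well separated. With fixed $p$ this eventually happens, but by then thresholding alone finds the support. A prior graph is most useful for selection at smaller sample sizes, and there a single misleading edge can receive an overwhelming weight. Our results suggest adding an offset to the denominator, of the order of $\mu\asymp\sqrt{\log p/n}$.

Viallon et al. (2014) found the raw penalty less robust than the adaptive one. This does not conflict with our results: they measured average accuracy after tuning by BIC with $p=24$, whereas we study the best tuning as $p\to\infty$. The tuning behind Corollary 2 shrinks the non-null coefficients heavily, so it should be followed by a refit. This is consistent with the benefit they observed from relaxation.

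Our thresholds describe these estimators and are not information limits. For $\theta\ne1/2$, community detection can exploit the graph directly (Abbe et al. 2016). Our error terms decay only logarithmically in $p$. Correlated features, unequal non-null coefficients, exponents $\gamma>1$ and data-driven tuning that attains $c^*$ are not treated here.

## Appendix

Below, $C$ denotes constants that do not depend on $p$, $j$ or $\lambda$. Random $o(1)$ terms tend to zero in probability, uniformly in $j$ and $\lambda$. The norm $\|\cdot\|$ is Euclidean and $X$ is the design matrix. We condition on $G$ and assume that its degrees are at most $d\le2p$, which holds w.h.p. under **A3**.

Put $L=J/n$. Gaussian integration by parts gives $\mathbb E\nabla L(\beta)=h(\|\beta\|)\beta-h_*\beta^*$. We set
$$\Xi=\mathbb E\nabla L-\nabla L,\qquad \nu=\beta^*/\kappa,\qquad\beta_t=r_t\nu,\qquad\mathbb B=\{\|\beta\|\le\kappa+1\},$$
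$$\eta=(\log p)^{-1/3},\qquad\rho=\sqrt{\log p/p},\qquad\sigma=(2c\log p)^{-1/2}.$$
Finally, $\mathrm{prox}(z)$ is the minimizer of $\frac12\|y-z\|^2+P(y)$.

### Reduction to a denoising problem

**Lemma 1** *Let $\mathcal E$ be the event that $\|\Xi(\beta^*)\|\le\eta$ and $\Xi$ is $\eta$-Lipschitz on $\mathbb B$. It holds w.h.p. On $\mathcal E$, for large $p$, $L$ is $C^{-1}$-strongly convex on $\mathbb B$, and for every $\lambda$ the estimator $\widehat\beta$ is unique and lies in $\mathbb B$. The vectors*
$$y=\frac{h(\|\widehat\beta\|)\widehat\beta}{h_*\mu},\qquad z=\mathbf 1_A+\frac{\Xi(\widehat\beta)}{h_*\mu}$$
*satisfy $y=\mathrm{prox}(z)$ and, for all $t\in[0,1]$,*
$$\|z-\mathbf 1_A\|\le C\eta\sqrt p,\qquad\|y\|_\infty\le\|z\|_\infty,\qquad\|\widehat\beta-\beta_t\|\le C\mu\|y-(1-t)\mathbf 1_A\|.\tag{3}$$

*Proof* We have $\mathbb E\|\Xi(\beta^*)\|^2\le Cp/n=o(\eta^2)$. For unit vectors $q$ and $M=\sqrt{\log p}$, let
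$$S(\beta,q)=\frac1n\sum_ib''(\mathbf x_i^T\beta)(\mathbf x_i^Tq)^2,\qquad S_0(q)=\frac1n\sum_i(|\mathbf x_i^Tq|-M)_+^2.$$
Take nets of mesh $1/\log p$ in $\mathbb B$ and in the unit sphere, with $e^{O(p\log\log p)}$ points. By Bernstein's inequality, w.h.p. $S$ and $S_0$ are within $(\log p)^{-2/5}$ of their means at all net points. W.h.p. $\|X\|_{\rm op}\le2\sqrt n$, so both are $C$-Lipschitz in $q$. In particular $\sup S_0=o(\eta)$.

Since $b''$ and $b'''$ are bounded and $x^2\le2M|x|+4(|x|-M)_+^2$,
$$|S(\beta,q)-S(\beta',q)|\le CM\|\beta-\beta'\|+CS_0(q).$$
Hence $\sup|S-\mathbb ES|=o(\eta)$, and $\mathcal E$ holds w.h.p.

The Hessian of $\mathbb EL$ has eigenvalues $h(\|\beta\|)$ and $\mathbb E[Z^2b''(\|\beta\|Z)]$, which are bounded below on $\mathbb B$. This gives strong convexity. On the boundary of $\mathbb B$, we have $\beta^T\nabla L(\beta)>0$ because $rh(r)$ is strictly increasing. As $P$ is non-decreasing along rays, the minimizer lies inside $\mathbb B$.

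The subdifferential $\partial P$ is invariant under positive scaling, so the KKT conditions read $z-y\in\partial P(y)$. The first bound in (3) follows from $\mathcal E$. The second holds because clipping coordinates does not increase $P$. The third follows from strong convexity of $\mathbb EL$ and the identity $h(r_t)\beta_t=(1-t)h_*\beta^*$. ∎

Let $\Pi$ be the orthogonal projection on the span of $\beta^*$ and $\widetilde\beta$, and define
$$\xi=v-\mathbf 1_A,\qquad\Delta_t=\{\Xi(\beta_t)-\Xi(\widetilde\beta)\}/(h_*\mu).$$
The law of the sample and the event $\mathcal E$ are invariant under orthogonal maps of the features that fix $\beta^*$, and $\widetilde\beta$ is equivariant. Given $\widetilde\beta$, the law therefore remains invariant under maps that fix both vectors. The representation in the next lemma is that of Zhao et al. (2022), and the density comparison goes back to Diaconis and Freedman (1987).

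**Lemma 2**

1. *We have $v=\tilde a\mathbf 1_A+\tilde\sigma\sqrt{p-1}\,\omega_0$, where $\tilde a\to1$ and $\tilde\sigma/\sigma\to1$ in probability, and $\omega_0$ is uniform on the unit sphere of $\nu^\perp$ given $(\tilde a,\tilde\sigma)$. Let $\mathbb Q=\mathcal N(\tilde a\mathbf 1_A,\tilde\sigma^2I_p)$. If an index set $I$ contains at most half of $A$, the conditional law of $v_I$ is at most $C$ times its law under $\mathbb Q$.*
2. *W.h.p., $\|\xi\|^2\le Cp/\log p$, $\|\xi\|_\infty\le u+o(1)$, $\max_j\|\Pi\mathbf e_j\|\le C\rho$, and all values of $\varphi$ appearing in $P$ are at most $p^3$.*
3. *For fixed $t$, there is $g\sim\mathcal N(0,I_p)$, independent of $\widetilde\beta$, with $\|\Delta_t-\psi(t)\sigma g\|_\infty=o(1)$. Moreover, $\|\Delta_t-\Delta_{t'}\|_\infty\le C|t-t'|+o(1)$ uniformly in $t,t'$.*

*Proof* Let $R_t=(Y_i-b'(\mathbf x_i^T\beta_t))_i$. These residuals are independent of $X_\perp=X(I_p-\nu\nu^T)$. For fixed $t$,
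$$\Xi(\beta_t)=X_\perp^TR_t/n+O_{\mathbb P}(n^{-1/2})\,\nu.$$
The law of large numbers gives
$$\|R_0\|^2/n\to h_*,\qquad\|R_t-R_0\|^2/n\to h_*\psi(t)^2,\qquad R_0^T(R_t-R_0)/n\to0.$$
Measure lengths in units of $\sqrt{h_*p/n}\sim h_*\mu\sigma\sqrt p$. Then $\Xi(\beta^*)$ and $\Xi(\beta_t)-\Xi(\beta^*)$ have limiting lengths $1$ and $\psi(t)$. Their inner product and their components along $\nu$ tend to zero.

Strong convexity gives $\|\widetilde\beta-\beta^*\|\le C\sqrt{p/n}$ w.h.p. This bounds $\|\xi\|$ and shows that $\Xi(\widetilde\beta)$ may replace $\Xi(\beta^*)$ in these limits. The score equation
$$h(\|\widetilde\beta\|)\widetilde\beta=h_*\beta^*+\Xi(\widetilde\beta)\tag{4}$$
now yields the limits of $\tilde a$ and $\tilde\sigma/\sigma$, together with
$$\|\Delta_t\|=\{\psi(t)+o(1)\}\sigma\sqrt p,\qquad\|\Pi\Delta_t\|=o(\sigma\sqrt p).\tag{5}$$

Uniformity of $\omega_0$ follows from invariance. The vector $\sqrt{p-1}(\omega_0)_I$ has the law of $\Sigma^{1/2}\omega'$. Here $\Sigma=\mathrm{Id}-\nu_I\nu_I^T$, and $\omega'$ consists of $|I|$ coordinates of a uniform point on the sphere of radius $\sqrt{p-1}$ in $\mathbb R^{p-1}$. If $f_k$ is the chi-square density with $k$ degrees of freedom, the density of $\omega'$ relative to the standard Gaussian is
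$$f_{p-1-|I|}(p-1-\|x\|^2)/f_{p-1}(p-1)\le C,$$
because $p-|I|\ge p_0/2$. Since $\Sigma\preceq\mathrm{Id}$ and $\det\Sigma\ge1/2$, part 1 follows.

Union bounds over coordinates and pairs now give $\|\xi\|_\infty\le u+o(1)$ and show that all $|v_j|$ and $|v_j-v_\ell|$ exceed $p^{-3}$ w.h.p. Also $\|\Pi\mathbf e_j\|^2=\nu_j^2+\omega_{0j}^2$. This proves part 2.

Given $\widetilde\beta$, the direction of $(I_p-\Pi)\Delta_t$ is uniform in $\ker\Pi$. On an enlarged space it is the direction of $(I_p-\Pi)g$. Now (5) and part 2 give the first claim of part 3.

For the second, $\|R_t-R_{t'}\|\le C\sqrt n|t-t'|$. A conditional Gaussian union bound gives $\|X_\perp^T(R_t-R_{t'})/n\|_\infty\le C\mu|t-t'|$ on a grid of mesh $1/p$. On $\mathcal E$, the components along $\nu$ and the errors from rounding to the grid are $o(\mu)$ in sup norm. ∎

The next lemma handles the dependence between weights and loss. It is in the spirit of leave-one-out arguments (El Karoui et al. 2013). Deleting a feature would change the singular weights, so we use a random reflection that leaves every weight unchanged.

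**Lemma 3** *W.h.p., for all $\lambda\in[0,p]^2$ and $t\in[0,1]$,*
$$\|z-v-\Delta_t\|_\infty\le C(\log p)^{1/6}\|\widehat\beta-\beta_t\|+o(1).$$

*Proof* Condition on a value of $\widetilde\beta$ satisfying Lemma 2(2), and work on $\mathcal E$. Fix $\lambda,t,j$ and put
$$\zeta=\widehat\beta-\beta_t,\qquad\Phi=\Xi(\widehat\beta)-\Xi(\beta_t),\qquad\Gamma=\|\zeta\|_\infty+\|\Xi(\widehat\beta)\|_\infty+\rho\|\zeta\|+\rho\eta.$$
Let $\bar{\mathbf e}$ be the unit vector along $(I_p-\Pi)\mathbf e_j$, so that $\|\bar{\mathbf e}-\mathbf e_j\|\le C\rho$. Draw $\omega$ uniformly on the unit sphere of $\ker\Pi$, and let $H$ be the reflection exchanging $\bar{\mathbf e}$ and $\omega$.

Primes refer to the sample $(H\mathbf x_i,Y_i)$. It has the same initial estimate and the same penalty, and $\Xi'(\beta)=H\Xi(H\beta)$. Its conditional law does not depend on $\omega$. Thus each of the two samples, taken separately, is independent of $\omega$. Outside an event of probability $p^{-20}$, we therefore have
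$$|\omega^Tq|\le C\rho\|q\|\quad\text{for }q\in\{\bar{\mathbf e},\zeta,\Xi(\widehat\beta),\Phi'\}.$$
Since $\|Hq-q\|=2|(\bar{\mathbf e}-\omega)^Tq|/\|\bar{\mathbf e}-\omega\|$ and $H\beta_t=\beta_t$, it follows that
$$\|H\widehat\beta-\widehat\beta\|+\|H\Xi(\widehat\beta)-\Xi(\widehat\beta)\|\le C\Gamma.$$
Strong convexity and monotonicity of $\partial P$ then give
$$\|\widehat\beta'-\widehat\beta\|\le C\|\Xi'(\widehat\beta)-\Xi(\widehat\beta)\|\le C\Gamma.$$
Now $H\Phi=\Phi'+\Xi'(H\widehat\beta)-\Xi'(\widehat\beta')$ and $\|\Phi'\|\le\eta(\|\zeta\|+C\Gamma)$. Hence
$$|\Phi_j|\le|\omega^TH\Phi|+C\rho\|\Phi\|\le C\eta\Gamma.$$

Take a union bound over $j$ and over a grid of mesh $p^{-4}$ in $(\lambda,t)$, which has $O(p^{14})$ points. W.h.p., $\|\Phi\|_\infty\le C\eta\Gamma$ on the grid.

Lemma 2 and (4) give $\|\Xi(\beta_t)\|_\infty\le C\mu$. By (3), the first two terms of $\Gamma$ are then at most $C(\mu+\|\Phi\|_\infty)$. Absorbing $C\eta\|\Phi\|_\infty$ on the left gives
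$$\|\Phi\|_\infty/\mu\le C\{\eta+\eta\sqrt{\log p}\,\|\zeta\|+\eta^2\sqrt{\log p}\}.$$
By strong convexity and the bound on the weights, $\widehat\beta$ is $Cp^3$-Lipschitz in $\lambda$. The estimate therefore extends off the grid with an $o(1)$ error. Finally, (4) gives
$$z-v-\Delta_t=\Phi/(h_*\mu)+\{h(\|\widetilde\beta\|)/h_*-1\}v,$$
and the last term is $o(1)$ in sup norm. ∎

### Behavior of the weights

Let $W_j^+$ and $W_j^-$ be the sums of $w_{j\ell}$ over the suitable and the misleading edges at $j$. Let $W_j^\pm(\varepsilon)$ be the parts due to neighbors with $|\xi_\ell|>\varepsilon$. Let $d_j^-$ be the number of misleading edges at $j$. Set $\iota=-1$ on $A$ and $\iota=1$ on $\bar A$.

**Lemma 4** *For fixed $\varepsilon,\delta>0$, each of the following holds w.h.p.*

1. $\sum_{j\in A}(|w_j-1|+|W_j^--d_j^-/d|)\le Cp/\sqrt{\log p}$.
2. *For fixed $s\in(0,u)$ and $t\in[0,1]$, each group contains an index $j$ with*
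$$\iota\xi_j=s+o(1),\quad\iota(\xi_j+\Delta_{t,j})\ge D_{u,t}(s)-o(1),\quad W_j^+(\varepsilon)=o(1),\quad W_j^+\le p^\delta.$$
3. *Under the assumptions of Theorem 1, some $j\in A$ has $W_j^--W_j^+\ge p^{\delta_0}$, for a constant $\delta_0>0$.*
4. *If $d\ge p^\delta$, every vertex has $o(d)$ neighbors with $|\xi_\ell|>\varepsilon$. If all misleading edges have $w_{j\ell}\le p^{-\delta}$, then $\max_jW_j^-(\varepsilon)=o(1)$.*

*Proof* By Lemma 2(2), we may truncate $\varphi$ at $p^3$. Its integral over $[0,1]$ is then $O(\log p)$, because $\gamma\le1$. Condition on $(\tilde a,\tilde\sigma)$. Under $\mathbb Q$, the density of $\xi_\ell$ at a bounded $s$ is $p^{-cs^2+o(1)}$. For $\varepsilon\ge0$ we obtain
$$\sup_x\mathbb E_{\mathbb Q}\big[\{1+\varphi(|x-v_\ell|)\}\,\mathbb I(|\xi_\ell|>\varepsilon)\big]\le p^{-c\varepsilon^2+o(1)}.\tag{6}$$
Let $A_1$ consist of the $\lfloor p_0/2\rfloor$ elements of $A$ with largest $d_j^-$. Lemma 2(1) transfers two kinds of statement from $\mathbb Q$ to the true law: w.h.p. statements about coordinates in $A_1\cup\bar A$, and upper bounds on expected sums of non-negative terms that each involve boundedly many coordinates.

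*Part 1.* Vertices and misleading edges whose errors are all at most $1/4$ contribute at most $C\|\xi\|_1\le Cp/\sqrt{\log p}$. By (6), the others contribute at most $p^{1-c/16+o(1)}$ in expectation.

*Part 2.* Call $j$ a candidate if $\iota\xi_j\in[s,s+1/\log p]$. Under $\mathbb Q$, the number of candidates in $A_1$, or in $\bar A$, is binomial with mean $N=p^{1-cs^2+o(1)}$. It therefore exceeds $N/2$ w.h.p.

By (6), the expected sums of $W_j^+(\varepsilon)$ and of $W_j^+$ over candidates are at most $Np^{-c\varepsilon^2+o(1)}$ and $Np^{o(1)}$. By Markov's inequality, w.h.p. at least $N/4$ candidates meet the last two requirements. They are determined by $\widetilde\beta$. The maximum of $\iota\sigma g_j$ over them is thus at least $\sigma\sqrt{2\log N}-o(1)=\sqrt{u^2-s^2}-o(1)$. Lemma 2(3) concludes.

*Part 3.* Choose $0<2\delta'<\chi-c/2$ and put $\tau=d^{-1/\gamma}p^{-\delta'}$. Count the misleading edges $\{j,\ell\}$ with
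$$j\in A_1,\qquad|v_j-1/2|\le1/\log p,\qquad|v_j-v_\ell|\le\tau.$$
The set $A_1$ meets at least $m/3$ misleading edges. Under $\mathbb Q$, the count therefore has mean $N=m\tau p^{-c/2+o(1)}\ge p^{\delta'}$.

Given the values at the ends of one edge, the expected number of counted edges adjacent to it is at most $d\tau p^{o(1)}=o(1)$. The variance is thus at most $\{1+o(1)\}N$, and the count exceeds $N/2$ w.h.p.

By (6), the expected sum of $W_j^+$ over counted edges is at most $Np^{o(1)}$. So w.h.p. some counted edge has $W_j^+\le p^{\gamma\delta'/2}$, while its own weight is at least $p^{\gamma\delta'}$.

*Part 4.* For a neighbor $\ell$ of $j$, put $B_\ell=\min(w_{j\ell},p^{-\delta})\,\mathbb I(|\xi_\ell|>\varepsilon)$. Under $\mathbb Q$ and given $v_j$, these variables are independent, and their means sum to at most $p^{-c\varepsilon^2+o(1)}$. For fixed $k$,
$$\mathbb E_{\mathbb Q}\Big(\sum_\ell B_\ell\Big)^k\le(p^{-c\varepsilon^2+o(1)}+kp^{-\delta})^k.$$
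Each term of the expanded power involves at most $k+1$ coordinates, so the bound transfers. A large $k$ and a union bound over $j$ prove the second claim. The first is the same argument with $\varphi\equiv1$. ∎

### Optimality conditions

Set $T_j=\lambda_1w_j+\lambda_2W_j^-$ on $A$ and $T_j=\lambda_1w_j-\lambda_2W_j^-$ on $\bar A$. Let $w(U,U')$ be the total weight of the edges between $U$ and $U'$. The last part of the next lemma is the classical level-set argument for total variation (see Chambolle and Darbon 2009).

**Lemma 5** *Let $z\in\mathbb R^p$ be arbitrary and $y=\mathrm{prox}(z)$.*

1. *If $\mathrm{sign}(y)=\mathbf 1_A$, then $\sum_Az_j\ge\sum_AT_j$, $\sum_{\bar A}z_j\le\sum_{\bar A}T_j$, and*
$$z_j\ge T_j-\lambda_2W_j^+\ \text{ on }A,\qquad z_j\le T_j+\lambda_2W_j^+\ \text{ on }\bar A.\tag{7}$$
2. *Suppose in addition that $\|z-\mathbf 1_A\|\le C\eta\sqrt p$ and that, for some $t\ge0$,*
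$$\sum_A|T_j-t|\le C(1+t)p/\sqrt{\log p}.\tag{8}$$
*Then $t\le1+C\eta$ and $\|y-(1-t)_+\mathbf 1_A\|\le C\sqrt p\,(\log p)^{-1/4}$.*
3. *Put $f_j=z_j-T_j$ on $A$ and $f_j=T_j-|z_j|$ on $\bar A$. Then $\mathrm{sign}(y)=\mathbf 1_A$ provided that, for each group $K$ and each non-empty $U\subseteq K$,*
$$\sum_{j\in U}f_j+\lambda_2w(U,K\setminus U)>0.\tag{9}$$

*Proof* The KKT conditions are
$$z_j-y_j=\lambda_1w_ja_j+\lambda_2\sum_{\ell\sim j}w_{j\ell}a_{j\ell},\tag{10}$$
where $a_j$ and $a_{j\ell}=-a_{\ell j}$ are subgradients of $|\cdot|$ at $y_j$ and $y_j-y_\ell$. Part 1 follows from (10) and its sums over the groups.

In part 2, the sum over $A$ gives $t\le1+C\eta$. Put $q_j=y_j-(1-t)$ on $A$. Multiply (10) by $q_j$ and sum over $A$. The suitable edges make a non-negative contribution, so
$$\|q\|^2\le\sum_A(z_j-1)q_j+\sum_A(t-T_j)q_j.$$
We have $q_j\ge-1$ and $(t-T_j)_+^2\le t|t-T_j|$. The last sum is therefore at most
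$$\Big(t\sum_A|T_j-t|\Big)^{1/2}\|q\|+\sum_A|T_j-t|.$$
Hence $\|q\|\le C\sqrt p(\log p)^{-1/4}$. Replacing $1-t$ by $(1-t)_+$ costs at most $C\eta\sqrt p$.

For part 3, sum (10) over $\{j\in A:y_j\le0\}$, over $\{j\in\bar A:y_j>0\}$, or over $\{j\in\bar A:y_j<0\}$. Edges inside the set cancel, and edges to the rest of its group all have the same sign. In each case the left side of (9) is at most zero, so the set is empty. ∎

Combining (3), Lemma 3 and Lemma 5(2) gives the following. W.h.p., whenever $\lambda\in[0,p]^2$ selects exactly and (8) holds,
$$\|z-v-\Delta_{\min(t,1)}\|_\infty=o(1).\tag{11}$$

### Proof of Theorem 1

Work on the w.h.p. events above, which do not depend on $\lambda$, and suppose that $\lambda$ selects exactly. Lemmas 4(1) and 5(1) give $\lambda_1\le2$. At the vertex of Lemma 4(3), condition (7) gives $\lambda_2p^{\delta_0}\le\|z\|_\infty$. By (3), this implies $\lambda\in[0,p]^2$. Lemma 3 then gives $\|z\|_\infty\le C(\log p)^{1/6}$, so
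$$\lambda_2\le p^{-\delta_0/2}.$$
By Lemma 4(1), condition (8) holds with $t=\lambda_1$, and hence so does (11).

Since $m\le pd$, we have $c<2\chi\le2$ and $u>2/3$. Apply Lemma 4(2) with $s=2/3$ and $\delta=\delta_0/4$, at each point of a fine fixed grid of values of $t$. By Lemma 2(3) and (11), there are $j\in A$ and $\ell\in\bar A$ with
$$v_j=\tfrac13+o(1),\quad v_\ell=\tfrac23+o(1),\quad z_j\le0.4,\quad z_\ell\ge0.6,\quad\lambda_2(W_j^++W_\ell^+)=o(1).$$
Now (7) gives $0.4+o(1)\ge\lambda_1w_j\ge\lambda_1w_\ell\ge0.6-o(1)$, a contradiction. ∎

### Proof of Theorem 2

Write $\pi_A=\pi$ and $\pi_{\bar A}=1-\pi$. By Chernoff bounds, $G$ has the following properties w.h.p.

- **G1** Each vertex of a group $K$ has $d\{\theta\pi_K+O(p^{-\alpha/3})\}$ suitable edges and $d\{(1-\theta)(1-\pi_K)+O(p^{-\alpha/3})\}$ misleading edges.
- **G2** For fixed $\varepsilon'>0$, each $U\subseteq K$ with $|U|\le\varepsilon'p$ spans at most $\varepsilon'd|U|$ edges.

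Indeed, a given $U$ violates **G2** with probability at most $e^{-\varepsilon'd|U|/6}$, and there are at most $p^{|U|}$ sets of its size. By **G1** and Lemma 4(1), condition (8) holds with $t=t(\lambda)$ for all $\lambda$.

*Failure below $c^*$.* Property **G1** gives $m\asymp pd$. For adaptive weights this means $2\chi=c_{\rm tie}$, so Theorem 1 covers the case $c<c_{\rm tie}$.

Suppose now that $u>u^*$. By Lemma 5(2), every $\lambda$ that selects exactly has $t\le1+o(1)$. It is therefore bounded and satisfies (11). For bounded weights, the sum over $\bar A$ in Lemma 5(1) also gives $\lambda_1\varphi(0)\ge\lambda_2(1-\theta)\pi-o(1)$. Thus all such $\lambda$ lie within $o(1)$ of the compact set $\mathcal T$.

Fix $\lambda^0\in\mathcal T$. It violates (1) or (2) at some $s$. Take $K=A$ or $K=\bar A$ accordingly, and let $j\in K$ be given by Lemma 4(2), with $t=t(\lambda^0)$ and $\varepsilon<s$. By **G1** and Lemma 4(4),
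$$W_j^+\le\theta\pi_K\varphi(s-\varepsilon)+o(1),\qquad W_j^-\ge(1-\theta)(1-\pi_K)\varphi(|1-s|+\varepsilon)-o(1).$$
Also, $w_j$ tends to $\varphi(|1-s|)$ if $K=A$, and to $\varphi(s)$ otherwise. For small $\varepsilon$, these bounds, (11) and Lemma 2(3) contradict (7) for every exactly selecting $\lambda$ in a fixed neighborhood of $\lambda^0$. Finitely many such neighborhoods cover $\mathcal T$, which proves part 2.

*Success above $c^*$.* Choose $u<u_1<u_2$ and $\lambda\in\mathcal T$ tolerating $u_2$. Condition (2) forces $t>0$. For adaptive weights, (1) then forces $u_2<1$. At level $u_1$, both conditions hold with margin at least $\psi(t)(u_2-u_1)$.

A positive margin remains when $\varphi(s)$ is replaced by $\varphi(s+\varepsilon)$ for a small $\varepsilon$. For bounded weights, or away from $s=0$, this follows from uniform continuity. For adaptive weights near $s=0$, the term concerned either has a zero coefficient or is arbitrarily large.

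All terms are now continuous on $[0,u_1]$. We may therefore move $\lambda$ slightly, keeping a margin, so that
$$t<1,\qquad\lambda_1>0,\qquad\lambda_1\varphi(0)>\lambda_2(1-\theta)\pi.\tag{12}$$

We next exclude near ties. For adaptive weights and small $\delta$, the expected number of misleading edges with $w_{j\ell}>p^{-\delta}$, given $(\tilde a,\tilde\sigma)$, is at most
$$pd\,(p^\delta/d)^{1/\gamma}p^{-c/2+o(1)}=p^{(c_{\rm tie}-c)/2+\delta/\gamma+o(1)}\to0.$$
For bounded weights there are no such edges. Put $s_j=|\xi_j|$. Lemma 4(4), applied with arbitrarily small cutoffs, gives
$$W_j^-\le(1-\theta)(1-\pi_K)\varphi(|1-s_j|)+o(1),\qquad j\in K.$$

We claim that any vector $z^0$ with $\|z^0-v-\Delta_t\|_\infty=o(1)$ satisfies (9) w.h.p. By Lemma 2 and a two-dimensional Gaussian tail bound, w.h.p. $\xi_j^2+\sigma^2g_j^2\le u_1^2$ for all $j$. Hence
$$|z_j^0-\mathbf 1_A(j)|\le D_{u_1,t}(s_j)+o(1).$$
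Moreover, $w_j\le\varphi(|1-s_j|)$ on $A$, and $w_j\ge\varphi(s_j+\varepsilon)$ on $\bar A$. The margin in (1) and (2) therefore gives a constant $\delta_1>0$ such that
$$f_j+\lambda_2\theta\pi_K\varphi(s_j+\varepsilon)\ge\delta_1,\qquad j\in K.\tag{13}$$

If $|U|\le\varepsilon'p$, count only the edges from $U$ to vertices with $|\xi_\ell|\le\varepsilon$. Properties **G1–2** and Lemma 4(4) give
$$w(U,K\setminus U)\ge\sum_{j\in U}\{\theta\pi_K\varphi(s_j+\varepsilon)-2\varepsilon'\varphi(\varepsilon)-o(1)\}.$$
With (13), this proves (9) for these sets once $\varepsilon'$ is small.

For larger sets, note that $\xi_j$ and $\Delta_{t,j}$ are $o(1)$ outside a set of $o(p)$ indices. Outside that set, (12) bounds $f_j$ below by a positive constant. On it, (13) gives $f_j\ge-C$. Thus $\sum_Uf_j>0$ when $|U|>\varepsilon'p$, and the claim is proved.

Apply the claim first to $z^0=v+\Delta_t$. Lemma 5, parts 3 and 2, gives
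$$\|\mathrm{prox}(z^0)-(1-t)\mathbf 1_A\|\le C\sqrt p\,(\log p)^{-1/4}.$$
The map prox is non-expansive and $\|z-z^0\|\le C\eta\sqrt p$, so the actual $y$ obeys the same bound. By (3) and Lemma 3, $\|z-v-\Delta_t\|_\infty=o(1)$. The claim now applies to $z$ itself, which proves part 1.

Under the constraint $\lambda_2=0$, the same proof applies with all edge terms removed. ∎

### Proof of Proposition 1

W.h.p. both groups are connected. We have $w_{j\ell}\ge1/(Cp)$, $w_j\le p^3$ and $\|y\|_\infty\le\|z\|_\infty\le C\sqrt p$. If $y$ were not constant on a group, summing (10) over its maximizers in that group would give $\lambda_2\le Cp^5$.

So $y$ is constant on each group. Its value is the group mean of $z$, soft-thresholded at half the group mean of $w_j$. On $A$, both means tend to one, by (3) and Lemma 4(1). On $\bar A$, the first tends to zero and the second is at least $\varphi(u+1)$. ∎

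### Proofs of the corollaries

Write $\Theta=\theta/(1-\theta)$.

*Corollary 1.* The lower bound is $c_{\rm tie}=2$. Take $\lambda_1=0$ and $t=1$. After multiplication by $s$, conditions (1) and (2) become
$$sD_{u,1}(s)+\frac{s^2}{1-s}\le\frac{\Theta\pi}{1-\pi},\qquad sD_{u,1}(s)+\frac{\pi}{1-\pi}\,\frac s{1-s}\le\Theta.$$
For $u=1/\sqrt2$, we have $sD_{u,1}(s)\le(1+\sqrt V)/4$ and $s/(1-s)\le1+\sqrt2$. This $u$ is therefore tolerated under the stated conditions. ∎

*Corollary 2.* The point $\lambda=(\pi,1/(1-\theta))$ lies in $\mathcal T$ and has $t=1$. Both right-hand sides in (1) and (2) are at least $\Theta\min(\pi,1-\pi)\varphi(u)-\varphi(0)$. Any fixed $u$ is thus tolerated as $\theta\to1$.

For the raw penalty, tolerance reduces to $u\sqrt{1+\psi(t)^2}\le\min(M_1,M_2)$, where
$$M_1=1-t+\lambda_2\theta\pi,\qquad M_2=t+\lambda_2\{\theta(2-\pi)-1\}.$$
At the point above, $M_1=\Theta\pi$ and $M_2=\Theta(1-\pi)$, which gives the bound. On $\mathcal T$ we have $\lambda_2\le t/(1-\theta)$. If $\pi=1/2$ and $\theta\ge2/3$, it follows that $M_2\le t\Theta/2$. Equality in the linear model follows because $t/\sqrt{1+\kappa^2t^2}$ is increasing. ∎

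*Corollary 3.* Suppose that $\lambda$ tolerates some $u>1/2$. Then $t>0$, and adding (1) and (2) at $s=1/2$ gives $1<1+\lambda_2(2\theta-1)\varphi(1/2)$. Hence $\theta>1/2$.

For the raw penalty with $\theta\le1/2$, we have $M_2\le t$ and $M_1+M_2\le1$. As $\psi$ is increasing, the lasso with $\lambda_1=\min(t,1/2)$ tolerates every value that $\lambda$ does.

In the linear model, the best lasso tuning maximizes $\min(t,1-t)/\sqrt{1+\kappa^2t^2}$. The maximum is at $t=1/2$ and gives the threshold $4+\kappa^2$. The graph helps if and only if the concave function
$$\min(M_1,M_2)-\sqrt{(1+\kappa^2t^2)/(4+\kappa^2)}$$
is positive somewhere on $\mathcal T$. This function is non-positive for $\lambda_2=0$ and vanishes at $(t,\lambda_2)=(1/2,0)$. With $k=\kappa^2/(4+\kappa^2)$, its derivative there in the direction $(x,1)$ is
$$\min\{\theta\pi-(1+k)x,\ \theta(2-\pi)-1+(1-k)x\}.$$
This is positive for some $x$ exactly when $(1+k)(2\theta-1)>2k\theta\pi$, which is the stated condition. ∎

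## References

Abbe, E., Bandeira, A.S., Hall, G.: Exact recovery in the stochastic block model. IEEE Trans. Inf. Theory **62**, 471–487 (2016)

Bondell, H.D., Reich, B.J.: Simultaneous factor selection and collapsing levels in ANOVA. Biometrics **65**, 169–177 (2009)

Candès, E.J., Wakin, M.B., Boyd, S.P.: Enhancing sparsity by reweighted ℓ1 minimization. J. Fourier Anal. Appl. **14**, 877–905 (2008)

Chambolle, A., Darbon, J.: On total variation minimization and surface evolution using parametric maximum flows. Int. J. Comput. Vis. **84**, 288–307 (2009)

Chiquet, J., Gutierrez, P., Rigaill, G.: Fast tree inference with weighted fusion penalties. J. Comput. Graph. Stat. **26**, 205–216 (2017)

Diaconis, P., Freedman, D.: A dozen de Finetti-style results in search of a theory. Ann. Inst. H. Poincaré Probab. Stat. **23**, 397–423 (1987)

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B.: On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA **110**, 14557–14562 (2013)

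Höfling, H., Binder, H., Schumacher, M.: A coordinate-wise optimization algorithm for the Fused Lasso. arXiv:1011.6409 (2010)

Lee, J.D., Sun, Y., Taylor, J.E.: On model selection consistency of penalized M-estimators: a geometric theory. Adv. Neural Inf. Process. Syst. **26**, 342–350 (2013)

Nandy, S., Sen, S.: Bayes optimal learning in high-dimensional linear regression with network side information. arXiv:2306.05679 (2023)

Negahban, S., Wainwright, M.J.: Simultaneous support recovery in high dimensions: benefits and perils of block ℓ1/ℓ∞-regularization. IEEE Trans. Inf. Theory **57**, 3841–3863 (2011)

Qian, J., Jia, J.: On pattern recovery of the fused Lasso. arXiv:1211.5194 (2012)

Rinaldo, A.: Properties and refinements of the fused lasso. Ann. Stat. **37**, 2922–2952 (2009)

Sharpnack, J., Rinaldo, A., Singh, A.: Sparsistency of the edge lasso over graphs. Proc. Mach. Learn. Res. **22**, 1028–1036 (2012)

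She, Y.: Sparse regression with exact clustering. Electron. J. Stat. **4**, 1055–1096 (2010)

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., Knight, K.: Sparsity and smoothness via the fused lasso. J. R. Stat. Soc. Ser. B **67**, 91–108 (2005)

Viallon, V., Lambert-Lacroix, S., Hoefling, H., Picard, F.: On the robustness of the generalized fused lasso to prior specifications. Stat. Comput. (2014). doi:10.1007/s11222-014-9497-6

Wainwright, M.J.: Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ1-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory **55**, 2183–2202 (2009)

Zhao, Q., Sur, P., Candès, E.J.: The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. Bernoulli **28**, 1835–1861 (2022)

Zou, H.: The adaptive lasso and its oracle properties. J. Am. Stat. Assoc. **101**, 1418–1429 (2006)
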